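# Overreaction and Absence of an Efficient Point in the Minority Game with Random Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Minority Game with sign payoffs, two strategies per agent and $P$ randomly drawn histories, for $N\to\infty$ agents at any fixed $\alpha=P/N$. We prove that when a history recurs within $o(N)$ rounds, the attendance has moved towards the previous minority by the number of undecided agents, up to a mean error $o(\sqrt N)$. This number obeys a sum rule. Wherever the order parameter $\theta$ vanishes, it is on average twice the imbalance, so that the market reverses the imbalance instead of removing it. As a result no value of $\alpha$, critical or not, is free of arbitrage for a passive observer of the public record.

---

Does competition among adaptive traders make a market unpredictable? The Minority Game (MG) [1] is one of the simplest models in which this question can be asked. In each round $N$ agents see one of $P$ public histories and choose between two actions. Those on the smaller side win. Each agent owns a few fixed strategies, keeps a score for each, and follows the best.

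Simulations showed that the behavior of the game is controlled by $\alpha=P/N$ [2]. Challet and Marsili [3] found a phase transition at $\alpha_c\approx0.34$. Its order parameter $\theta$ measures the bias of the outcome given the history, and vanishes for $\alpha\le\alpha_c$. They also measured the correlation between outcomes that follow the same history, and found persistence at large $\alpha$ and anti-persistence at small $\alpha$. They proposed that the change takes place at $\alpha_c$, which would then be the one point where the market offers no arbitrage.

Later work computed the transition by replica and generating functional methods [4–6]. These methods are not rigorous, and they concern mainly payoffs linear in the attendance. Anti-persistence is understood in very crowded games, where the dynamics is nearly periodic [7,8]. Simulations also show that agents with a longer memory profit below $\alpha_c$ [9]. We know of no earlier theorem on time correlations that reaches the critical point.

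In this Letter we prove that there is no efficient point. We keep the sign payoffs, the two strategies and the best-score rule of ref. [3]. Histories are drawn at random, as proposed by Cavagna [10] and as in the analytic part of ref. [3]. Theorem 1 gives, for every $\alpha$ and every initial condition, the attendance when a history recurs at a short lag. It implies that the normalized correlation between a majority sign and the next attendance on the same history tends to $-1$, rather than $0$, wherever $\theta\to0$. Theorem 2 turns this law into explicit arbitrages. Theorem 3 shows that short lags remain anti-persistent even for $\alpha\to\infty$.

The factor two in our sum rule comes from a stationarity argument. Similar arguments give fluctuation–dissipation relations for stochastic gradient descent [11] and identities at the "edge of stability" [12]. Those concern smooth functions and their Hessians, whereas here the agents' response is a step function. Most of our work goes into showing that a single observable number plays the role of the curvature, for almost all histories at once and over $o(N)$ rounds.

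We begin with the model. Let $N$ be odd and let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. The strategy table consists of independent fair signs $a^\mu_{\pm,i}$, with $i\le N$ and $\mu\le P$. Put
$$
\omega_i^\mu=\frac{a^\mu_{+,i}+a^\mu_{-,i}}2,\qquad \xi_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}2,\qquad \zeta_i^\mu=2(\xi_i^\mu)^2-1,\qquad \Omega^\mu=\sum_i\omega_i^\mu .
$$
If the agents use the strategies $s\in\{\pm1\}^N$, the attendance on history $\mu$ is $A^\mu(s)=\Omega^\mu+\xi^\mu\cdot s$.

Let $x_i(t)$ be half the difference between the two scores of agent $i$. The initial values are arbitrary integers. She uses $s_i(t)=\operatorname{sgn}x_i(t)$ if $x_i(t)\ne0$. Otherwise she is *undecided* and tosses a fair coin. The history $\mu_t$ is then drawn uniformly, independently of the past, and
$$
A_t=A^{\mu_t}(s(t)),\qquad \chi_t=-\operatorname{sgn}A_t,\qquad x(t+1)=x(t)+\chi_t\,\xi^{\mu_t}. \tag{1}
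$$
We set $\operatorname{sgn}0=0$ and write $Z_t=\#\{i:x_i(t)=0\}$ for the number of undecided agents.

We assume neither ergodicity nor the existence of a stationary state. The time average $\langle X\rangle$ is the limit of $T^{-1}\sum_{t<T}X_t$ along any sequence $T\to\infty$ on which the countably many bounded observables used below all have a limit. Every sequence has such a subsequence. This average is linear, positive and invariant under time shifts.

Let $E_t$ be the expectation given the run up to and including $s(t)$, but not $\mu_t$. Suppose $X_t$ is bounded and determined by the run up to time $t+k$, with $k$ fixed. Then $X_t-E_tX_t$ is a finite sum of bounded martingale differences, and the strong law gives, almost surely,
$$
\langle X_t\rangle=\langle E_tX_t\rangle . \tag{2}
$$

We say that a statement holds *typically* if there is a set of strategy tables, of probability tending to one, on which it holds for every initial condition, almost every run and every such sequence of times. Thus $t\to\infty$ is taken before $N\to\infty$. The positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $\alpha$.

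Averages on a given history, and on a recurrence at lag $\tau\ge1$, are
$$
\langle X|\mu\rangle=P\langle X_t\mathbf 1\{\mu_t=\mu\}\rangle,\qquad \langle X\rangle_\tau=P\langle X_t\mathbf 1\{\mu_{t+\tau}=\mu_t\}\rangle .
$$
By Eq. (2), $\langle X\rangle_\tau=\langle X\rangle$ whenever $X_t$ is known before $\mu_{t+\tau}$ is drawn. The order parameter and the correlation studied in ref. [3] are
$$
\theta^2=\frac1P\sum_\mu\langle\chi|\mu\rangle^2,\qquad G(\tau)=\langle\chi_t\chi_{t+\tau}\rangle_\tau .
$$
Since the attendance plays the role of a price change, we also consider
$$
K(\tau)=\langle A_{t+\tau}\operatorname{sgn}A_t\rangle_\tau,\qquad K(0)=\langle|A|\rangle,\qquad K_\infty=-\langle\chi_t\Omega^{\mu_t}\rangle-\sum_i|v_i| , \tag{3}
$$
where $v_i=\langle\chi_t\xi_i^{\mu_t}\rangle$ is the velocity of $x_i$.

The quantity $K_\infty$ is the static part of $K$. Indeed, if $x(t)/t$ converges, then agents with $v_i\neq0$ are frozen and $|v_i|=v_i\langle s_i\rangle$. Hence $K_\infty=P^{-1}\sum_\mu\langle\operatorname{sgn}A|\mu\rangle\langle A|\mu\rangle$ in that case.

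**Theorem 1.** *Fix $\alpha>0$ and put $\Lambda_\tau=\sqrt N\,(\tau/N)^{1/5}$. Typically, for all $1\le\tau\le N$,*
$$
\big\langle\,|A_{t+\tau}-A_t-\chi_tZ_t|\,\big\rangle_\tau\le C\Lambda_\tau , \tag{4}
$$
$$
\langle Z\rangle=2K(0)-2K_\infty+O(N^{1/4}), \tag{5}
$$
$$
K(0)+K(\tau)=2K_\infty+O(\Lambda_\tau). \tag{6}
$$
*Moreover $K(0)\ge c\sqrt N$ and $|K_\infty|\le C\theta\sqrt N$, so that*
$$
\frac{K(\tau)}{K(0)}=-1+O\big(\theta+(\tau/N)^{1/5}\big). \tag{7}
$$

To remove the correlation $K(\tau)$, the correction $Z$ would have to equal the imbalance $|A|$ on average. To remove the static part $K_\infty$, it has to be twice as large. The two requirements are incompatible. For $\tau=o(N)$, Eq. (6) forces one of $|K(\tau)|$ and $|K_\infty|$ to be at least $(1/3-o(1))K(0)$.

The proof needs three lemmas. The first collects what we use about the strategy table. We write $|w|_1,|w|_2$ for norms of vectors, and $\|f\|_p$ for norms of functions on $\mathbb Z$.

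**Lemma 1.** *For each $\varepsilon>0$ there is $a=a(\alpha,\varepsilon)\in(0,1)$ such that the following hold with probability tending to one.*

*(a) For all $w\in\mathbb R^N$,*
$$
\frac1P\sum_\mu\big[(\xi^\mu\cdot w)^2+(\zeta^\mu\cdot w)^2+(\omega^\mu\cdot w)^2\big]\le C|w|_2^2 .
$$
*Also $p_i:=P^{-1}\sum_\mu(\xi_i^\mu)^2\ge1/4$ for all $i$.*

*(b) For all $1\le k\le N$, all sets $B$ of at most $k$ histories and all $w$,*
$$
\Big(\sum_{\mu\in B}(\xi^\mu\cdot w)^2\Big)^{1/2}\le C(N/k)^{1/20}\big(\sqrt k\,|w|_2+|w|_1\big).
$$

*(c) For all $s\in\{\pm1\}^N$ and $y\in\mathbb R$, at most $\varepsilon P$ histories satisfy $|A^\mu(s)-y|\le a\sqrt N$.*

*Proof.* We use a standard bound [13, Theorem 4.4.5]. An $m\times n$ matrix with independent centered entries bounded by $1$ has norm at most $C(\sqrt m+\sqrt n+\lambda)$ with probability at least $1-2e^{-\lambda^2}$, where $C$ is absolute. With $\lambda=\sqrt N$ this gives the first part of (a). Hoeffding's inequality gives the second.

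For (b), there are at most $[e(N+P)/k]^{2k}$ submatrices of $(\xi_i^\mu)$ with at most $k$ rows and at most $k$ columns. Take $\lambda^2=3k\log[e(N+P)/k]$ and sum the failure probabilities over these submatrices and over $k$. With probability tending to one, each has norm at most $C\lambda\le C\sqrt k\,(N/k)^{1/20}$. As in ref. [14], order the coordinates of $w$ by decreasing modulus and cut them into blocks of $k$. The Euclidean norms of the blocks sum to at most $|w|_2+|w|_1/\sqrt k$, and (b) follows.

For (c), fix $s$. The $A^\mu(s)$ are independent sums of $N$ fair signs. For large $N$, each lies within $a\sqrt N+1$ of a given integer with probability at most $Ca$. It is enough to consider integers in $[-N,N]$. The failure probability is thus at most $2^N(2N+1)2^P(Ca)^{\varepsilon P}$, which tends to zero if $a$ is small. ∎

Define the drift $b(t)=E_t[\chi_t\xi^{\mu_t}]$ and the vector $d=P^{-1}\sum_\mu\zeta^\mu$, whose entries are $2p_i-1$. Part (a) and the Cauchy–Schwarz inequality give
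$$
|b(t)|_2\le C,\qquad |d|_2\le C,\qquad \frac1P\sum_\mu A^\mu(s)^2\le CN\quad\text{for all }s. \tag{8}
$$
Choose $s\in\{\pm1\}^N$ with $s_iv_i=|v_i|$. Then $K_\infty=-P^{-1}\sum_\mu\langle\chi|\mu\rangle A^\mu(s)$, so $|K_\infty|\le C\theta\sqrt N$. Part (c) with $y=0$ and Eq. (2) give $K(0)\ge c\sqrt N$.

The second lemma says that the scores cannot pile up at any level.

**Lemma 2.** *Typically Eq. (5) holds, and every finitely supported $f\ge0$ satisfies*
$$
\Big\langle\sum_if(x_i)\Big\rangle\le C\sqrt N\,\|f\|_1 . \tag{9}
$$

*Proof.* We use a discrete form of Tanaka's formula. For $y\in\mathbb Z$, the increment of $|x_i-y|$ has conditional mean $b_i\operatorname{sgn}(x_i-y)+p_i\mathbf 1\{x_i=y\}$. Its time average is $|v_i|$, by telescoping. Since $v_i=\langle b_i\rangle$,
$$
p_i\langle\mathbf 1\{x_i=y\}\rangle=|v_i|-\langle b_i\operatorname{sgn}(x_i-y)\rangle\le2\langle|b_i|\rangle . \tag{10}
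$$
Now $p_i\ge1/4$ and $|b|_1\le C\sqrt N$, which proves Eq. (9). In particular $\langle Z\rangle\le C\sqrt N$.

Next sum the identity in Eq. (10) over $i$, with $y=0$. By Eq. (8), replacing $p_i$ by $1/2$ and $\operatorname{sgn}x_i$ by $s_i$ costs at most $C\langle\sqrt Z\rangle\le CN^{1/4}$. Therefore
$$
\tfrac12\langle Z\rangle=\sum_i|v_i|-\langle b\cdot s\rangle+O(N^{1/4}). \tag{11}
$$
By Eqs. (1) and (2), $\langle b\cdot s\rangle=-\langle|A|\rangle-\langle\chi_t\Omega^{\mu_t}\rangle$. This gives Eq. (5). ∎

We now compare the scores with free random walks. For a function $f$ on $\mathbb Z$ put
$$
Df(x)=f(x+1)-f(x),\qquad f'(x)=\tfrac12[Df(x)+Df(x-1)],\qquad f''(x)=Df(x)-Df(x-1).
$$
The operator $Qf=f+f''/4$ describes the walk that makes each of the steps $\pm1$ with probability $1/4$. Let $q_r=Q^r\mathbf 1_{\{0\}}$ and $h_r=Q^r\operatorname{sgn}$. Then
$$
Dh_r(x)=q_r(x)+q_r(x+1),\qquad h_r'=2q_{r+1},\qquad q_{r+1}-q_r=q_r''/4 .
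$$
We shall use the usual kernel estimates
$$
\|D^kq_r\|_p\le C(r+1)^{-(k+1-1/p)/2},\qquad k=0,1,2,\quad p=1,2,\infty . \tag{12}
$$
For $p=2,\infty$ they follow from the Fourier transform $\cos^{2r}(\varphi/2)$ of $q_r$. For $p=1$, apply Cauchy–Schwarz with the weight $r+1+x^2$ and then Parseval's identity.

Applying functions coordinatewise, define the vector $J_t[f]=f(x(t+1))-(Qf)(x(t))$. Since every step is $0$ or $\pm1$, its entries are exactly
$$
J_t[f]_i=\chi_t\,\xi_i^{\mu_t}f'(x_i(t))+\tfrac14\zeta_i^{\mu_t}f''(x_i(t)). \tag{13}
$$
Let $Df$ have finite support, and let $g\in[-1,1]^N$ be known before $\mu_t$ is drawn. Lemma 1(a) and Eq. (9) give
$$
\big\langle(g\cdot J_t[f])^2\big\rangle\le C\Big\langle\sum_i\big[f'(x_i)^2+f''(x_i)^2\big]\Big\rangle\le C\sqrt N\,\|Df\|_2^2 . \tag{14}
$$

The undecided agents change from round to round. The third lemma shows that their number changes slowly. Let $Z_t^r=\sum_iq_r(x_i(t))$ be the forecast of $Z_{t+r}$ made with free walks.

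**Lemma 3.** *Typically, for $r\ge0$, $1\le\tau\le N$ and $L>0$,*
$$
\langle|Z_{t+r}-Z_t^r|\rangle\le C(Nr)^{1/4},\qquad \langle|Z_{t+\tau}-Z_t|\rangle\le C\Lambda_\tau,\qquad \langle(Z-L\sqrt N)_+\rangle\le C\sqrt{N/L}.
$$

*Proof.* By telescoping,
$$
Z_{t+r}-Z_t^r=\sum_{j=0}^{r-1}\sum_iJ_{t+j}[q_{r-1-j}]_i .
$$
By Eqs. (12) and (14), the $j$-th term has mean modulus at most $CN^{1/4}(r-j)^{-3/4}$. Summing gives the first bound.

For the second, take $R=\lceil\tau^{4/5}N^{1/5}\rceil\ge\tau$. The first bound lets us replace $Z_{t+\tau}$ by $Z_{t-R}^{R+\tau}$ and $Z_t$ by $Z_{t-R}^R$, at a cost $C(NR)^{1/4}\le C\Lambda_\tau$. By Eqs. (9) and (12), the two forecasts differ in mean by at most
$$
C\sqrt N\,\|q_{R+\tau}-q_R\|_1\le C\sqrt N\,\tau/R\le C\Lambda_\tau .
$$

For the third, Eq. (12) gives $Z_t^r\le C_0N/\sqrt{r+1}$ at all times. Take $r=\lfloor C_0^2N/L^2\rfloor$, so that $Z_t^r\le L\sqrt N$, and use the first bound. ∎

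*Proof of Theorem 1.* On a recurrence, $A_{t+\tau}-A_t=\xi^{\mu_t}\cdot[s(t+\tau)-s(t)]$. The right side is known before $\mu_{t+\tau}$ is drawn, so we may estimate it with the plain average. Write
$$
s(t+\tau)-s(t)=\big[s(t+\tau)-h_0(x(t+\tau))\big]+\big[h_\tau(x(t))-s(t)\big]+\sum_{j=0}^{\tau-1}J_{t+j}[h_{\tau-1-j}], \tag{15}
$$
and take the scalar product with $\xi^{\mu_t}$. We show that the term $j=0$ produces $\chi_tZ_t$ and that the rest is $O(\Lambda_\tau)$ in mean. Note that $(N\tau)^{1/4}\le\Lambda_\tau$.

*The two brackets.* The first involves only the coins tossed at time $t+\tau$. Its contribution has mean square at most $\langle Z\rangle\le C\sqrt N$.

The second is known before $\mu_t$ is drawn. By Lemma 1(a) and Eq. (9), its contribution has mean square at most $C\sqrt N(1+\|h_\tau-h_0\|_2^2)$. If $S_\tau$ is the free walk started at $0$, then $|h_\tau(x)-h_0(x)|\le2\,\mathrm{Prob}(|S_\tau|\ge|x|)$. Hence $\|h_\tau-h_0\|_2^2\le C\sqrt\tau$, and the mean square is at most $C\sqrt{N\tau}$.

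*The term $j=0$.* We use $\xi^2=(1+\zeta)/2$, $\xi\zeta=\xi$ and $h'_{\tau-1}=2q_\tau$ in Eq. (13). This gives
$$
\xi^{\mu_t}\cdot J_t[h_{\tau-1}]=\chi_tZ_t^\tau+\chi_t\,\zeta^{\mu_t}\cdot q_\tau(x(t))+\tfrac14\,\xi^{\mu_t}\cdot h''_{\tau-1}(x(t)).
$$
The last two terms have mean square at most $C\sqrt N$, again by Lemma 1(a) and Eq. (9). Lemma 3 gives $\langle|Z_t^\tau-Z_t|\rangle\le C\Lambda_\tau$.

*The terms $j\ge1$: fluctuations.* Let $w_t[f]=E_tJ_t[f]$. For $j\ge1$ the vector $\xi^{\mu_t}$ is known before $\mu_{t+j}$ is drawn. The quantities $\xi^{\mu_t}\cdot(J_{t+j}-w_{t+j})[h_{\tau-1-j}]$ are therefore martingale differences in $j$, and Eq. (2) makes them orthogonal. By Eq. (14) their sum has mean square at most
$$
C\sqrt N\sum_{r<\tau}\|Dh_r\|_2^2\le C\sqrt{N\tau}.
$$

*The terms $j\ge1$: drift.* This part contains the interaction between agents. The drift depends on $\mu_t$ in a way that we do not control, so we use the uniform bound of Lemma 1(b).

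The entries of $w_t[f]$ are $b_if'(x_i)+d_if''(x_i)/4$. By Eqs. (8) and (9),
$$
|w_t[f]|_2\le C\|Df\|_\infty,\qquad \langle|w_t[f]|_1^2\rangle\le C\sqrt N\,\|Df\|_2^2 .
$$
Let $\nu_1,\dots,\nu_k$ be the histories of $k\le N$ consecutive rounds at a fixed offset from $t$, and let $n_\mu$ count how often $\mu$ occurs among them. Then $\langle\sum_\mu n_\mu^2\rangle\le k+k^2/P\le Ck$. Apply Cauchy–Schwarz in $\mu$, then Lemma 1(b), then Cauchy–Schwarz in time. The result is
$$
\Big\langle\sum_{m=1}^k|\xi^{\nu_m}\cdot w_t[f]|\Big\rangle\le C(N/k)^{1/20}\big(k\|Df\|_\infty+\sqrt k\,N^{1/4}\|Df\|_2\big). \tag{16}
$$

Let $\tau\ge2$, since otherwise there is no drift term. Shift the $j$-th term back in time by $j$ and put $r=\tau-1-j$. The total drift then has mean modulus at most
$$
\Big\langle\sum_{r=0}^{\tau-2}\big|\xi^{\mu_{t-\tau+1+r}}\cdot w_t[h_r]\big|\Big\rangle .
$$
Expand $h_r=\sum_{k=r+1}^{\tau-1}f_k$, where $f_k=h_{k-1}-h_k$ for $k\le\tau-2$ and $f_{\tau-1}=h_{\tau-2}$. Each $f_k$ is paired with the $k$ consecutive histories indexed by $r<k$, so Eq. (16) applies to it.

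For $k\le\tau-2$, Eq. (12) gives $\|Df_k\|_\infty\le Ck^{-3/2}$ and $\|Df_k\|_2\le Ck^{-5/4}$. Since $k\le N$, the contribution is at most $CN^{3/10}k^{-4/5}$. For $k=\tau-1$ the two norms are at most $Ck^{-1/2}$ and $Ck^{-1/4}$, and the contribution is at most $CN^{3/10}k^{1/5}$. The total is at most $CN^{3/10}\tau^{1/5}=C\Lambda_\tau$.

This proves Eq. (4). Multiplying by $\operatorname{sgn}A_t$ gives $K(\tau)=K(0)-\langle Z\rangle+O(\Lambda_\tau)$. With Eq. (5) this is Eq. (6). The bounds on $K(0)$ and $K_\infty$ were proved after Eq. (8), and Eq. (7) follows. ∎

We turn to arbitrage. Our observer is passive: her action is not counted in $A_t$. She knows $N$, $P$, the present history and the public record, but no strategy or score. She makes no attempt to reconstruct them, and only compares rounds that have the same history.

Let $\ell=\lfloor\delta N\rfloor$, with a fixed $\delta>0$ small enough that $2\ell\le\min(N,P)$. The correlation $G$, measured on a window of $2\ell$ rounds, is
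$$
\hat G_t=\frac P{\ell^2}\sum_{t-\ell\le u<t\le u'<t+\ell}\mathbf 1\{\mu_u=\mu_{u'}\}\,\chi_u\chi_{u'} .
$$
If the outcomes were independent fair signs, $\langle|\hat G|\rangle$ would vanish as $N\to\infty$.

**Theorem 2.** *Fix any $\alpha>0$.*

*(i) For every $\varepsilon>0$ there are $\delta>0$ and an explicit rule, using the histories and attendances of the last $3\ell$ rounds, with the following property. Typically it announces the outcome in a fraction at least $\delta/(3\alpha)$ of all rounds, and it is wrong in a fraction at most $\varepsilon$ of these.*

*(ii) There are $\theta_0,c_0,\delta_0>0$, depending only on $\alpha$, such that for each fixed $\delta\le\delta_0$, typically, $\theta\le\theta_0$ implies $\langle\max(-\hat G,0)\rangle\ge c_0$.*

*(iii) There is an explicit rule that chooses a position $y_t\in[-1,1]$ from the histories and the past minority signs alone, and that typically earns $\langle y_t\chi_t\rangle\ge c(\alpha)>0$.*

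*Proof.* We first pass from attendances to signs. Let $\tilde Z_t$ be a bounded estimate of $Z_t$ that is known before $\mu_{t+\tau}$ is drawn. With $a=a(\alpha,\varepsilon)$ from Lemma 1,
$$
\big\langle\mathbf 1\{\chi_t\chi_{t+\tau}\ne\operatorname{sgn}(|A_t|-\tilde Z_t)\}\big\rangle_\tau\le2\varepsilon+\frac{C\Lambda_\tau+\langle|\tilde Z-Z|\rangle}{a\sqrt N}. \tag{17}
$$
Indeed, $\chi_t\chi_{t+\tau}$ is the sign of $A_{t+\tau}\operatorname{sgn}A_t$, which equals $|A_t|-Z_t$ up to the error in Eq. (4). By Lemma 1(c) with $y=\pm Z_t$, the event $\big||A_t|-Z_t\big|\le a\sqrt N$ has frequency at most $2\varepsilon$. Outside this event the two signs agree, unless the error in Eq. (4) or $|\tilde Z_t-Z_t|$ exceeds $a\sqrt N$. Markov's inequality gives Eq. (17).

(i) The observer reads $Z_t$ off earlier recurrences:
$$
\tilde Z_t=\frac P{\ell^2}\sum_{t-2\ell\le u<t-\ell\le u'<t}\mathbf 1\{\mu_u=\mu_{u'}\}\,\chi_u(A_{u'}-A_u).
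$$
By Eq. (4) and Lemma 3, replacing each $\chi_u(A_{u'}-A_u)$ by $Z_{t-2\ell}$ costs at most $C\delta^{1/5}\sqrt N$ in mean. The indicators are pairwise independent, and independent of the run before $\mu_{t-2\ell}$ is drawn. Their sum has mean $\ell^2/P$ and variance at most $\ell^2/P$. Using Lemma 3 once more,
$$
\langle|\tilde Z-Z|\rangle\le C\sqrt N\,\big(\delta^{1/5}+\sqrt P/\ell\big).
$$

The rule is the following. If the present history has occurred in the last $\ell$ rounds, most recently at time $t$, she announces $\chi_t$ if $|A_t|>\tilde Z_t$ and $-\chi_t$ otherwise. She speaks with frequency $1-(1-1/P)^\ell\ge\ell/(2P)$. Summing Eq. (17) over $\tau\le\ell$ bounds the frequency of her errors by
$$
(\ell/P)\big[2\varepsilon+C\delta^{1/5}/a+o(1)\big].
$$
For small $\delta$ she is wrong in at most a fraction $5\varepsilon$ of her announcements. Since $\varepsilon$ is arbitrary, (i) follows.

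(ii) Put $z_t=Z_t/\sqrt N$ and $Y_u=|A_u|/\sqrt N$, and define
$$
e_t=\frac1\ell\sum_{t-\ell\le u<t}Y_u,\qquad \gamma_t=\frac1\ell\sum_{t-\ell\le u<t}\operatorname{sgn}(Y_u-z_t).
$$
In $\hat G_t$, replace each $\chi_u\chi_{u'}$ by $\operatorname{sgn}(Y_u-z_t)$. By Eq. (17) and Lemma 3, this costs at most $4\varepsilon+C\delta^{1/5}/a(\alpha,\varepsilon)$ in mean. Under $E_t$ the resulting sum has mean $\gamma_t$ and variance at most $P\ell^{-3}\sum_\mu n_\mu^2$, where $n_\mu$ counts the occurrences of $\mu$ in $[t-\ell,t)$. The time average of this variance is $O(P/\ell^2)$. So $\langle|\hat G-\gamma|\rangle$ is as small as we wish for small $\delta$ and large $N$. It remains to bound $\langle\max(-\gamma,0)\rangle$ from below, independently of $\delta$.

From now on let $a=a(\alpha,1/8)$, and let $L\ge2$. Call $t$ *good* if
$$
2e_t-a/4\le z_t\le L
$$
and at most a quarter of the $u\in[t-\ell,t)$ have $Y_u\le a$. At a good time, let $F$ be the fraction of $u\in[t-\ell,t)$ with $Y_u\ge z_t$. Then
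$$
\frac{z_t}2+\frac a8\ \ge\ e_t\ \ge\ Fz_t+\Big(\frac34-F\Big)a .
$$
This rearranges to $(\tfrac12-F)(z_t-a)\ge a/8$. Also $e_t\ge3a/4$, so $z_t>a$. Therefore, at good times,
$$
\gamma_t\le2F-1\le-\frac a{4L}. \tag{18}
$$

Good times are frequent. Let $X_t=z_t-2e_t+a/4$. By Eq. (5) and $|K_\infty|\le C\theta\sqrt N$, we have $\langle X\rangle\ge a/8$ when $\theta\le\theta_0$, with $\theta_0$ small and $N$ large. Since $X_t\le z_t+1$, the last bound of Lemma 3 gives
$$
a/8\le(L+1)\big\langle\mathbf 1\{X\ge0,\ z\le L\}\big\rangle+C/\sqrt L .
$$
Fix $L$ so that the last term is at most $a/16$. By Lemma 1(c), each event $Y_u\le a$ has conditional probability at most $1/8$. Azuma's inequality then shows that the condition on the $Y_u$ fails with frequency $o(1)$. Good times thus have frequency at least $a/[16(L+1)]-o(1)$. Together with Eq. (18) this proves (ii).

(iii) We use online gradient ascent [15]. Numbers $g_1,g_2,\dots\in[-1,1]$ are revealed in turn. The stakes are $\lambda_1=0$ and $\lambda_{k+1}=\lambda_k+g_k/\sqrt\ell$, clipped to $[-1,1]$. Expanding $(\lambda_{k+1}\mp1)^2$ and summing over $k$ gives
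$$
\sum_{k\le n}\lambda_kg_k\ge\Big|\sum_{k\le n}g_k\Big|-\frac{\sqrt\ell}2-\frac n{2\sqrt\ell}. \tag{19}
$$

The observer averages two positions. The first uses one stake for each history, with $g$ the outcomes on that history. By Eq. (19), its gain per round is at least
$$
P^{-1}\sum_\mu|\langle\chi|\mu\rangle|-\ell^{-1/2}\ge\theta^2-\ell^{-1/2}.
$$

For the second she opens an account at every time $t$ and runs it for $\ell$ rounds. Let $m_t^\mu=\sum_{t-\ell\le u<t}\chi_u\mathbf 1\{\mu_u=\mu\}$. In round $u'\in[t,t+\ell)$ this account takes the position $\lambda\operatorname{sgn}m_t^{\mu_{u'}}$, and it updates its stake $\lambda$ with $g=\chi_{u'}\operatorname{sgn}m_t^{\mu_{u'}}$. By Eq. (19) it earns at least $|\sum g|-\sqrt\ell$.

With $m$ in place of $\operatorname{sgn}m$, the sum $\sum g$ would be $\ell^2\hat G_t/P$. Since $|m_t^\mu-\operatorname{sgn}m_t^\mu|\le n_\mu(n_\mu-1)$, the difference is at most $\ell^3/P^2$ in mean. The second position is the average over the $\ell$ open accounts. Its gain per round is therefore at least
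$$
\frac\ell P\Big(\langle|\hat G|\rangle-\frac\ell P\Big)_+-\ell^{-1/2}.
$$
Choose $\delta\le\delta_0$ with $\ell/P\le c_0/2$. Neither position loses more than $\ell^{-1/2}$ per round. The first has a gain bounded away from zero if $\theta>\theta_0$. By (ii), so has the second if $\theta\le\theta_0$. ∎

One might still expect short lags to become persistent far above the transition. For large $\alpha$ we can compute $G(\tau)$ itself, and they do not.

**Theorem 3.** *For every $\varepsilon>0$ and every sufficiently large $\alpha$, there is $\delta>0$ such that, typically,*
$$
|G(\tau)-G_*|\le\varepsilon\quad\text{for all }1\le\tau\le\delta N,\qquad G_*=1-2\operatorname{erf}(1/\sqrt\pi)\approx-0.15 .
$$
*For these $\alpha$, the order parameter $\theta$ is typically bounded below by a positive absolute constant.*

*Proof.* Take $\tilde Z=Z$ in Eq. (17). At fixed $\alpha$, the difference
$$
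G(\tau)-\big[1-2\langle\mathbf 1\{|A|<Z\}\rangle\big] \tag{20}
$$
is then as small as we wish for small $\tau/N$ and large $N$. We must find the frequency of $|A|<Z$ for large $\alpha$. When $P\ge N$, the constants in Lemma 1(a) are absolute. So are those in Lemmas 2 and 3, whose proofs use no other part of Lemma 1, and all constants below.

Put $\eta=\alpha^{-1/2}$ and $\beta=2^{-N}\binom{N-1}{(N-1)/2}\sim(2\pi N)^{-1/2}$. The drift is a function of the spins, $b(s)=-P^{-1}\sum_\mu\xi^\mu\operatorname{sgn}A^\mu(s)$. With probability tending to one, for all $s$ and all $y\ge0$,
$$
|b(s)+\beta s|_2+|d|_2\le C\eta,\qquad \Big|\frac1P\#\{\mu:|A^\mu(s)|<y\sqrt N\}-\operatorname{erf}\frac y{\sqrt2}\Big|\le C\eta . \tag{21}
$$
To see this, fix $s$ and a unit vector $w$. The mean of $\xi_i^\mu\operatorname{sgn}A^\mu(s)$ is $s_i/2$ times the probability that the other $N-1$ actions cancel, which gives $\beta s_i$. Hence $w\cdot[b(s)+\beta s]$ is an average of $P$ independent centered variables, sub-Gaussian with an absolute constant. It exceeds $C\eta$ with probability at most $2e^{-cC^2N}$. Take a union bound over the $2^N$ values of $s$ and a $1/2$-net of at most $5^N$ unit vectors. The same argument applies to $d$. The second estimate follows from Hoeffding's inequality, a union bound over $s$ and $O(N)$ thresholds, and the central limit theorem.

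Thus $b(t)=-\beta\operatorname{sgn}x(t)+\rho(t)$, with $\langle|\rho|_2\rangle\le C\eta+\beta\langle\sqrt Z\rangle\le C\eta$ for large $N$.

We first find the mean of $Z$. Average the identity in Eq. (10) over the integers $|y|\le W$. The left side becomes at most $1/(2W)$. The average of $\operatorname{sgn}(x-y)$ has the sign of $x$, and equals $\operatorname{sgn}x$ for $|x|>W$. Summing over $i$,
$$
\sum_i|v_i|+\beta\,\big\langle\#\{i:|x_i|>W\}\big\rangle\le\frac N{2W}+C\eta\sqrt N . \tag{22}
$$
Letting $W\to\infty$ gives $\sum_i|v_i|\le C\eta\sqrt N$. By Eqs. (11) and (21),
$$
\langle Z\rangle/\sqrt N=\sqrt{2/\pi}+O(\eta). \tag{23}
$$

Next we show that $Z$ is nearly constant. Let $L=\eta^{-1/4}$, $R=\lceil N/L\rceil$, $n=\lceil L^2N\rceil$ and $W=\lceil L\sqrt N\rceil$. Consider the walk that steps by $\pm1$ with probabilities $\pi_x^\pm=\frac14\mp\frac\beta2\operatorname{sgn}x$. Its operator is $\tilde Qf=Qf-\beta\operatorname{sgn}(x)f'$. One has
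$$
D\tilde Qf(x)=\pi^+_{x+1}Df(x+1)+\pi^-_xDf(x-1)+(1-\pi_x^+-\pi^-_{x+1})Df(x).
$$
The coefficients are nonnegative and sum to at most one. The functions $\psi_k=\tilde Q^kq_R$ therefore satisfy $\|D\psi_k\|_\infty\le\|Dq_R\|_\infty\le C/R$.

Telescope $Z^R_{t+n}-\sum_i\psi_n(x_i(t))$ as in Lemma 3, now with $\tilde Q$. By Eq. (13), each of the $n$ terms has conditional mean $\sum_i[\rho_i\psi_k'(x_i)+d_i\psi_k''(x_i)/4]$. By Lemma 1(a), its conditional variance is at most $CN/R^2$. Hence
$$
\Big\langle\Big|Z^R_{t+n}-\sum_i\psi_n(x_i(t))\Big|\Big\rangle\le C\sqrt N\,\frac{\eta n+\sqrt n}R . \tag{24}
$$

The modulus of this walk is a Markov chain that moves with probability $1/2$ at each step. From $|x|$ it reaches $0$ in mean time $|x|/\beta$. Couple the copies started at $|x|$ and at $0$ so that exactly one of them moves at each step until they meet. They cannot cross, so they have met by the time the first reaches $0$. Since $q_R$ is even,
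$$
|\psi_n(x)-\psi_n(0)|\le\|q_R\|_\infty\min\{1,|x|/(\beta n)\}.
$$
Use this for each agent, with Eq. (22) to count those beyond $W$. Combining the result with Eq. (24) and the first bound of Lemma 3, we obtain
$$
\langle|Z-N\psi_n(0)|\rangle/\sqrt N\le C\big[L^{-1/4}+\eta L^3+\sqrt L\,(L^{-1}+\eta)\big]+o(1).
$$
The bracket tends to zero as $\alpha\to\infty$. With Eq. (23), this shows that $Z_t/\sqrt N$ is close in mean to $\sqrt{2/\pi}$.

By Eqs. (2) and (21), the frequency of $|A|<Z$ is then close to $\operatorname{erf}(1/\sqrt\pi)$, and Eq. (20) gives the claim on $G$. Finally, Eq. (21) gives $K(0)\ge0.7\sqrt N$ for large $\alpha$. Eqs. (5) and (23) then give $K_\infty\ge\sqrt N/4$, and the bound on $\theta$ follows from $|K_\infty|\le C\theta\sqrt N$. ∎

These results have definite limits. The independence of $\mu_t$ from the past is used throughout. Real histories, which are known to change some properties of the game [16], are not covered, and neither are linear payoffs or more than two strategies. We do not locate $\alpha_c$: Theorems 1 and 2 hold for every $\alpha$, whatever its value may be. Where $\theta$ vanishes we have determined the full time average $K(\tau)/K(0)$ at short lags. For the sign correlation there we have shown only that its negative part, measured on windows, stays bounded away from zero in mean. We have not determined the sign of the full average $G(\tau)$ in that regime, because we control the fluctuations of $Z$ only for $\alpha\to\infty$.

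In summary, in the MG with sign payoffs and random histories, each outcome shifts the attendance on its own history by the number of undecided agents. Where the agents have removed the static bias, this shift is on average twice the imbalance that caused it. They thus eliminate one arbitrage only by creating another, and the market is inefficient at every $\alpha$, including the critical point.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[3] D. Challet and M. Marsili, *Phase transition and symmetry breaking in the Minority Game*, cond-mat/9904071.

[4] D. Challet, M. Marsili and R. Zecchina, *Statistical mechanics of systems with heterogeneous agents: Minority Games*, cond-mat/9904392.

[5] M. Marsili and D. Challet, *Continuum time limit and stationary states of the Minority Game*, cond-mat/0102257.

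[6] A. C. C. Coolen and J. A. F. Heimel, *Dynamical solution of the on-line Minority Game*, cond-mat/0107600; A. C. C. Coolen, *Generating functional analysis of Minority Games with real market histories*, cond-mat/0410335.

[7] P. Jefferies, M. L. Hart and N. F. Johnson, *Deterministic dynamics in the Minority Game*, cond-mat/0103259.

[8] G. Acosta, I. Caridi, S. Guala and J. Marenco, *The Full Strategy Minority Game*, arXiv:1101.5828.

[9] D. Challet and Y.-C. Zhang, Physica A **256**, 514 (1998).

[10] A. Cavagna, *Irrelevance of memory in the minority game*, cond-mat/9812215.

[11] S. Yaida, *Fluctuation-dissipation relations for stochastic gradient descent*, arXiv:1810.00004.

[12] J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar, *Gradient descent on neural networks typically occurs at the edge of stability*, ICLR (2021). For averaged identities see A. Andreyev and P. Beneventano, arXiv:2412.20553, and E. Litman, arXiv:2604.20446.

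[13] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[14] E. Candès, J. Romberg and T. Tao, Comm. Pure Appl. Math. **59**, 1207 (2006).

[15] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, ICML (2003).

[16] D. Challet and M. Marsili, *Relevance of memory in Minority Games*, cond-mat/0004196.
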